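\documentclass[a4paper,11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\val}{val}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A counterexample to F\"uredi's conjecture on higher dimensional
Erd\H{o}s--Szekeres numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $g^{(d)}(k)$ be the least number of points in general position in
$\RR^d$ that forces $k$ points in convex position. K\'arolyi and Valtr
(2003) showed that $g^{(d)}(k)\ge 2^{\Omega(k^{1/(d-1)})}$ for fixed~$d$,
and F\"uredi conjectured that $g^{(3)}(k)=2^{\Theta(\sqrt k)}$. We disprove
this conjecture by showing
\[
g^{(3)}(k)\ \ge\ 2^{\Omega\left(\sqrt{k}\,(\log\log k)^{1/4}\right)}.
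\]
More generally, for every fixed $d\ge3$ and large $k$, we improve the
exponent in the bound of K\'arolyi and Valtr by a factor of order
$(\log\log k)^{1/(2d-2)}$. Our point sets arise by repeatedly replacing a
point by two close points, in a direction that depends on the history of
that point. The directions are found by a probabilistic argument.
\end{abstract}

\section{Introduction}

A finite set in $\RR^d$ is \emph{in general position} if every hyperplane
contains at most $d$ of its points. A \emph{$k$-gon} is a set of $k$ points
\emph{in convex position}, meaning that each of them is a vertex of their
convex hull. The subject starts with the following theorem.

\begin{theorem}[Erd\H{o}s and Szekeres \cite{ES35}]
For all $d\ge2$ and $k\ge1$ there is a least integer $g^{(d)}(k)$ such that
a $k$-gon can be found among any $g^{(d)}(k)$ points in general position
in~$\RR^d$.
\end{theorem}

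In the plane the growth of these numbers is well understood. Erd\H{o}s and
Szekeres \cite{ES60} proved $g^{(2)}(k)>2^{k-2}$, and Suk \cite{Suk} proved
$g^{(2)}(k)\le2^{k+o(k)}$; see \cite{HMPT,HSS} for refinements of the error
term.

\subsection{Higher dimensions}

A generic projection shows that $g^{(d)}(k)$ does not increase with~$d$, so
the planar upper bounds hold in every dimension. The first substantial gain
from the additional dimensions is due to Pohoata and Zakharov \cite{PZ}, who
proved $g^{(3)}(k)=2^{o(k)}$. Shao \cite{Shao} recently strengthened this to
$g^{(3)}(k)\le2^{O(k^{32/33}\log k)}$.

Few exact values are known in 3-space. Bisztriczky and Soltan \cite{BS}
found $g^{(3)}(6)=9$. Scheucher \cite{Scheucher} found $g^{(3)}(7)=13$ by
applying SAT solvers to acyclic chirotopes, a combinatorial generalization of
point sets. The earlier results are surveyed in \cite{MS}.

\subsection{F\"uredi's conjecture}

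The known asymptotic lower bound comes from a doubling construction of
K\'arolyi and Valtr \cite{KV}. They start with one point and, in each step,
replace every point by two very close ones. With suitable directions for the
pairs, $D$ steps yield $2^D$ points in $\RR^d$ of which only $O(D^{d-1})$ can
be in convex position. Hence
\begin{equation}\label{eq:KV}
g^{(d)}(k)\ \ge\ 2^{\Omega(k^{1/(d-1)})}
\end{equation}
for fixed~$d$. For $d=2$ the exponent has the correct order of magnitude.
F\"uredi conjectured the same for $d=3$, that is,
$g^{(3)}(k)=2^{\Theta(\sqrt k)}$. The conjecture is recorded in
\cite[Section~3.1]{Matousek} and restated in \cite{Scheucher,Shao}. We know
of no earlier improvement on the order of the exponent in~\eqref{eq:KV}.

\section{Our results}

We show that \eqref{eq:KV} is not tight in any dimension $d\ge3$. All
logarithms are to base~2.

\begin{theorem}\label{thm:main}
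For every $d\ge3$ there is a $k_0$ such that all $k\ge k_0$ satisfy
\[
\log g^{(d)}(k)\ \ge\ \frac1{200}\left(k\sqrt{\log\log k}\right)^{1/(d-1)}.
\]
In particular, $\log g^{(3)}(k)/\sqrt k$ tends to infinity, and F\"uredi's
conjecture is false.
\end{theorem}

Thus, for fixed $d\ge3$ and large $N$, there are $N$ points in general
position in $\RR^d$ whose subsets in convex position have size
$O\big((\log N)^{d-1}/\sqrt{\log\log\log N}\big)$.

We keep the doubling operation of K\'arolyi and Valtr, but let the direction
in which a point is doubled depend on its history. The points are then the
leaves of a binary tree. For $d=3$, each inner node corresponds to a line in
a plane of linear functionals, and a subset in convex position corresponds to
a recursive partition of that plane along some of the lines
(Section~\ref{sec:prelim}).

The main new ingredient is a tree with $2^{\Omega(nt)}$ leaves, together with
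$2^t$ vertical strips, such that in every such partition the average strip
meets only $O(n\sqrt t)$ walls (Section~\ref{sec:gadget}). The reason is that
every wall pushes a certain random walk in a fixed direction, while later
lines avoid all places where this walk has moved far from zero. We then stack
many thin copies of this tree along tangents of a parabola, so that the later
copies cross each earlier one only within its strips
(Section~\ref{sec:stack}). This saves a factor of order $\sqrt t$.

\section{Preliminaries}\label{sec:prelim}

All our trees are finite and rooted, and every inner node $w$ has two
children, $w^{+1}$ and~$w^{-1}$. We write $|w|$ for the distance of $w$ from
the root. The \emph{depth} of the tree is the largest such distance. A
\emph{path} always leads from the root to a leaf, and a node does not count
as its own ancestor.

\subsection{Trees and point sets}

A \emph{vector tree} in $\RR^d$ is a tree with a vector $v_w\in\RR^d$ at every
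inner node~$w$. It is \emph{generic} if any $d$ or fewer vectors on a common
path are linearly independent.

Let $A$ be a nonempty set of leaves, and consider only the nodes on the paths
to~$A$. Such a node is a \emph{fork} of $A$ if both of its children lie on
paths to~$A$. The \emph{cone} $K_A(w)$ of a node $w$ is the set of all
$u\in\RR^d$ such that
\[
b\,\langle u,v_f\rangle>0
\]
for every fork $f$ among the ancestors of $w$, where $f^b$ is the child of
$f$ on the way to~$w$. Cones are open and convex. We call $A$
\emph{feasible} if $K_A(z)\neq\emptyset$ for all $z\in A$.

\begin{lemma}\label{lem:stable}
Suppose that any $d$ or fewer of the vectors $v_1,\dots,v_l\in\RR^d$ are
linearly independent. If the system $\langle u,v_i\rangle>0$, $i=1,\dots,l$,
has no solution, then it still has none after a sufficiently small
perturbation of the vectors.
\end{lemma}

\begin{proof}
The system has no solution exactly if the origin lies in the convex hull of
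the vectors. By Carath\'eodory's theorem, the origin is then a combination of
at most $d+1$ of them with positive coefficients. By the independence
assumption, exactly $d+1$ vectors are involved, and they span a simplex with
the origin in its interior. This persists under small perturbations.
\end{proof}

The next two lemmas adapt the doubling and projection arguments of K\'arolyi
and Valtr \cite{KV} to vector trees.

\begin{lemma}\label{lem:points}
If a generic vector tree in $\RR^d$ has $N$ leaves and no feasible set of
size~$k$, then $g^{(d)}(k)>N$.
\end{lemma}

\begin{proof}
Let $D$ be the depth, and let $\delta>0$ be small. For a leaf $z$ put
$p(z)=\sum_w b_w\,\delta^{|w|}v_w$, where $w$ ranges over the ancestors of
$z$ and $w^{b_w}$ is the child on the way to~$z$. Move each point by at most
$\delta^D$ to achieve general position. If the paths to $z$ and $z'$ separate
at $f$, and the path to $z$ continues to $f^b$, then
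\begin{equation}\label{eq:diff}
p(z)-p(z')=2\delta^{|f|}\big(b\,v_f+O(\delta)\big),
\end{equation}
where the implied constant depends only on the tree. In particular, the
points are distinct.

Suppose that $p(A)$ is in convex position, and let $z\in A$. Some $u$
satisfies $\langle u,p(z)-p(z')\rangle>0$ for all other $z'\in A$. By
\eqref{eq:diff}, this $u$ solves an $O(\delta)$-perturbation of the system
defining $K_A(z)$. There are only finitely many such systems, so
Lemma~\ref{lem:stable} gives $K_A(z)\ne\emptyset$ if $\delta$ is small
enough. Hence $A$ is feasible.
\end{proof}

\begin{lemma}\label{lem:lift}
Consider a generic vector tree in $\RR^d$ of depth at most $D$ whose feasible
sets have size at most~$F$. The same tree carries a generic assignment of
vectors in $\RR^{d+1}$ whose feasible sets have size at most $1+DF$.
\end{lemma}

\begin{proof}
Put $v'_w=(v_w,M^{|w|})$ for a large number~$M$. The determinant of $d+1$ of
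these vectors on a common path is a polynomial in $M$. Up to sign, its
leading coefficient is the determinant of the $d$ original vectors nearest to
the root. So the new assignment is generic for large~$M$.

Let $A$ be feasible for the new vectors, and let $w$ be a fork. The cone of
$w$ contains points on both sides of the hyperplane orthogonal to $v'_w$,
and hence a point on this hyperplane. That point has the form
$u'=(u,-M^{-|w|}\langle u,v_w\rangle)$. Every ancestor $f$ of $w$ satisfies
\[
\langle u',v'_f\rangle=\langle u,\;v_f-M^{|f|-|w|}v_w\rangle .
\]
By Lemma~\ref{lem:stable}, the cone $K_A(w)$ is also nonempty for the
original vectors, provided that $M$ is large enough.

Now fix $i<D$ such that there is a fork $w$ with $|w|=i$, and pick one leaf of
$A$ below each such fork. Every fork $f$ of the set of picked leaves is a
fork of $A$ with $|f|<i$. So this set is feasible for the original vectors,
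and there are at most $F$ forks with $|w|=i$. Since $A$ has exactly $|A|-1$
forks, the claim follows.
\end{proof}

\subsection{Line trees}

A \emph{line tree} has a non-vertical line $\ell_w$ in the $(x,y)$-plane at
every inner node~$w$. We regard it as a vector tree in $\RR^3$, where the line
$y=\alpha x+\beta$ stands for the vector $(-\alpha,1,-\beta)$. A line tree is
\emph{simple} if on every path any two lines cross in exactly one point and
no three lines have a common point. Simple line trees are generic.

Fix a nonempty set $A$ of leaves and a sign $\kappa\in\{\pm1\}$. The
\emph{cell} of a node $w$ is the open convex set
\[
C(w)=\{(x,y): \kappa\cdot(x,y,1)\in K_A(w)\}.
\]
The cell of the root is the plane. A fork $w$ passes the part of its cell
above $\ell_w$ to $w^{\kappa}$ and the part below $\ell_w$ to $w^{-\kappa}$.
Any other inner node passes its whole cell to its only child on a path
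to~$A$. If a point lies on none of the lines, then the nodes whose cells
contain it form a path, which we call the \emph{walk} of the point.

We say that a fork $w$ \emph{cuts} a set $Z\subseteq\RR^2$ if
$\ell_w\cap C(w)\cap Z\neq\emptyset$. Let $Z$ be the whole plane, or a line
different from all $\ell_w$, and suppose that $C(w)$ meets~$Z$. If $w$ is a
fork cutting $Z$, then the cells of both children meet~$Z$. For every other
inner node $w$, exactly one child has a cell meeting~$Z$. Therefore
\begin{equation}\label{eq:count}
\#\{z\in A: C(z)\cap Z\neq\emptyset\}\;=\;1+\#\{\text{forks that cut } Z\}.
\end{equation}

\section{The gadget}\label{sec:gadget}

In this section we construct the building block of our point sets.

\begin{proposition}\label{prop:gadget}
For every integer $t\ge2$ there are an integer $n\ge2$ with
$\log n\le2t4^t$, a simple line tree of depth at most $nt$ with at least
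$2^{nt/16}$ leaves, and $2^t$ pairwise disjoint open vertical strips, such
that
\begin{enumerate}[(i)]
\item no two lines on a common path cross inside a strip.
\end{enumerate}
Moreover, for every nonempty set $A$ of leaves and both signs $\kappa$,
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item each strip is cut by at most $nt$ forks;
\item on average over the $2^t$ strips, a strip is cut by at most
$3n\sqrt t$ forks;
\item the plane is cut by at most $n^{2t}$ forks.
\end{enumerate}
\end{proposition}

Throughout the section we use the parameters
\[
\theta=\lceil2\sqrt t\,\rceil,\quad m=2^t-1,\quad Q=2^{2^t},\quad
P=4tQ,\quad R=P^m,\quad n=R^t .
\]
Note that $\theta\le3\sqrt t$ and $\log n=tm\,(2^t+\log(4t))\le2t4^t$.

\subsection{Places and candidates}

A \emph{slot} is an array $s=(s_{e,i})$ with rows $e=1,\dots,m$, columns
$i=0,\dots,t-1$, and entries in $\{0,\dots,P-1\}$. Slots are added entrywise
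modulo~$P$. Reading the entries as digits in base $P$, we number the slots
from $0$ to $n-1$ by
\[
\val(s)=\sum_{e,i}s_{e,i}\,P^{m-e}R^{i}.
\]
For a sign sequence $\sigma\in\{\pm1\}^l$ we write
$\sigma_{<j}=(\sigma_1,\dots,\sigma_{j-1})$ and
$h(\sigma)=\sum_{i=1}^l\sigma_iR^{-i}$. The strips will be narrow
neighborhoods of the $2^t$ distinct vertical lines $x=h(\eps)$ with
$\eps\in\{\pm1\}^t$.

The lines of the tree are chosen in $t$ \emph{generations}. Generation $j$
consists of the \emph{rounds} $e=2^{j-1},\dots,2^j-1$. A \emph{place} of
generation $j$ is a pair $(s,\sigma)$ of a slot $s$ and a sequence
$\sigma\in\{\pm1\}^{j-1}$; it represents the point $(h(\sigma),\val(s))$.

Let $e$ be a round of generation~$j$. For $\sigma\in\{\pm1\}^{j-1}$, let
$\sigma^{(e)}$ be the array whose row $e$ is
$(\sigma_{j-1},\dots,\sigma_1,0,\dots,0)$ and whose other rows are zero. A
\emph{candidate} of round $e$ is a triple $(e,s,q)$ with a slot $s$ and
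$q\in\{1,\dots,Q\}$. It \emph{visits} the $2^{j-1}$ places
\[
(s+q\sigma^{(e)},\ \sigma),\qquad \sigma\in\{\pm1\}^{j-1}.
\]
Every place of generation $j$ is visited by exactly $Q$ candidates of
round~$e$.

A candidate $(e,s,q)$ is \emph{proper} if $Q\le s_{e,i}<P-Q$ for all~$i$. In
this case no reduction modulo $P$ occurs in $s+q\sigma^{(e)}$. The proportion
of proper candidates in each round is $(1-\frac1{2t})^t\ge\frac12$. The
\emph{line} of a proper candidate is
\[
y=\val(s)+qP^{m-e}R^{j-1}x .
\]
Improper candidates have no line. They only serve to make the random process
below invariant under translations of the slots.

\begin{lemma}\label{lem:offset}
Let $\eps\in\{\pm1\}^t$, and suppose that a proper candidate of round $e$ and
generation $j$ visits the place $(s',\eps_{<j})$. Then at $x=h(\eps)$ its
line has ordinate $\val(s')+\eps_j\lambda$, where
\[
\tfrac23P^{-e}\le\lambda\le\tfrac13P^{1-e}.
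\]
\end{lemma}

\begin{proof}
Let $(e,s,q)$ be the candidate. Since it is proper,
\[
\val(s')=\val(s)+qP^{m-e}\sum_{i<j}\eps_iR^{j-1-i}
=\val(s)+qP^{m-e}R^{j-1}h(\eps_{<j}).
\]
So the ordinate at $h(\eps)$ exceeds $\val(s')$ by
\[
qP^{m-e}R^{j-1}\sum_{i\ge j}\eps_iR^{-i}
=qP^{-e}\Big(\eps_j+\sum_{i>j}\eps_iR^{j-i}\Big).
\]
The last sum has absolute value at most $1/(R-1)\le1/3$, and
$1\le q\le P/4$.
\end{proof}

Thus at $x=h(\eps)$ every line passes within distance $1/3$ of an integer,
but not through it. This distance is strictly smaller for lines of later
rounds.

\subsection{Choosing the lines}

We will choose some of the candidates, in such a way that every place is
visited by at most one chosen candidate. Every candidate has a \emph{sign} in
$\{\pm1\}$. Let $b(s,\sigma)$ be the sign of the chosen candidate that visits
the place $(s,\sigma)$, or $0$ if there is none. For a slot $s$ and
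$\sigma\in\{\pm1\}^l$ with $l\le t$, define the \emph{balance}
\[
S(s,\sigma)=\sum_{i=1}^{l}\sigma_i\,b(s,\sigma_{<i}).
\]
The balance of a place depends only on earlier generations. A place is
\emph{blocked} if its balance is $\pm\theta$. We never choose a candidate
that visits a blocked place. Consequently
\begin{equation}\label{eq:balance}
|S(s,\eps)|\le\theta\qquad\text{for all slots $s$ and all
$\eps\in\{\pm1\}^t$.}
\end{equation}

To choose many candidates we proceed in small random steps, as in R\"odl's
nibble method \cite{Rodl}. Every candidate receives a uniformly random sign.
In addition, every candidate of round $e$ is \emph{marked} with a probability
$\pi_e$ specified below. All signs and marks are independent. We go through
the rounds in order. At the start of a round, a place of the current
generation is \emph{free} if it is neither blocked nor visited by a candidate
chosen earlier. A candidate of this round is \emph{active} if it is marked
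and visits only free places. It is \emph{chosen} if it is active and shares
no place with another active candidate of this round.

Observe that the set of candidates chosen in generation $j$ is determined by
the marks and by the signs of the candidates chosen in generations
$1,\dots,j-1$.

\begin{lemma}\label{lem:nibble}
For suitable probabilities $\pi_1,\dots,\pi_m$, the expected number of chosen
proper candidates is at least $nt/16$.
\end{lemma}

\begin{proof}
Consider a round $e$ of generation $j$, and put $r=2^{j-1}$. By induction
on~$e$, we arrange that each candidate of round $e$ is active with
probability exactly $1/(4rQ)$.

The process is invariant under translations of the slots. Hence the
probability $\rho_\sigma$ that the place $(s,\sigma)$ is free at the start of
round $e$ does not depend on~$s$. We claim that $\rho_\sigma\ge1/2$. Given
the marks and the signs of all generations before the $i$-th, the value
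$b(s,\sigma_{<i})$ is either zero or a uniformly random sign. So the terms of
$S(s,\sigma)$ are orthogonal, and $\mathbb E[S(s,\sigma)^2]\le t$. The place
is therefore blocked with probability at most $t/\theta^2\le1/4$. In each of
the fewer than $r$ earlier rounds of generation $j$, it is visited by an
active candidate with probability at most $Q/(4rQ)$. This proves the claim.

Partition the slots into \emph{layers} according to their row~$e$. Every
candidate of an earlier round stays within one layer, since the slots that it
visits differ only in another row. It follows by induction over the rounds
that, until round $e$ starts, everything that happens in a layer is
determined by the marks and signs of the earlier candidates in that layer. So
places in distinct layers are free independently of each other.

The $r$ places of a candidate $(e,s,q)$ lie in distinct layers, because
$0<2q<P$. Hence the candidate is active with probability
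$\pi_e\prod_\sigma\rho_\sigma$. As $\prod_\sigma\rho_\sigma\ge2^{-r}\ge1/Q$,
we can choose $\pi_e\le1$ so that this probability equals $1/(4rQ)$. This
completes the induction.

Now let $(e,s,q)$ and $(e,s',q')$ be distinct candidates with a common place,
whose sign sequence is~$\sigma$. Then $q\ne q'$. The place of the first
candidate with sequence $\tau$ and the place of the second with sequence
$\tau'\ne\sigma$ lie in the same layer only if
\[
q(\tau-\sigma)\equiv q'(\tau'-\sigma)\pmod P .
\]
This is impossible: in a coordinate $i$ with $\tau'_i\neq\sigma_i$, the right
side is $-2q'\sigma_i$, while the left side is $0$ or $-2q\sigma_i$. So, given
that the first candidate is active, the second is active with probability
$1/(4rQ\rho_\sigma)\le1/(2rQ)$.

A candidate shares a place with at most $rQ$ others of its round. Hence an
active candidate is chosen with probability at least $1/2$, and every
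candidate is chosen with probability at least $1/(8rQ)$. Generation $j$ has
$r$ rounds with at least $nQ/2$ proper candidates each, so it contributes at
least $n/16$ to the expectation.
\end{proof}

We now fix all marks, and the signs of all improper candidates, so that the
expectation in Lemma~\ref{lem:nibble} over the remaining signs is still at
least $nt/16$. Our line tree is the decision tree of the following procedure.
For $j=1,\dots,t$, compute the set of candidates chosen in generation~$j$,
and then ask for the signs of the proper ones in some fixed order. Each
question is an inner node $w$, the line $\ell_w$ is the line of the
candidate, and the answer $b$ leads to~$w^b$.

The candidates chosen in one generation visit disjoint sets of places, so
there are at most $n$ of them. Hence the tree has depth at most~$nt$. With
random answers we reach a leaf $z$ with probability $2^{-|z|}$. The entropy
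of this distribution is the expected value of $|z|$, which is at least
$nt/16$. So there are at least $2^{nt/16}$ leaves.

\subsection{Counting forks}

Consider the lines on one path at $x=h(\eps)$. By Lemma~\ref{lem:offset}, two
of them pass near the same integer only if they belong to different
generations, and then the later one passes strictly closer to it. In
particular, all these lines have distinct ordinates at $x=h(\eps)$.

\begin{lemma}\label{lem:forks}
Fix a nonempty set $A$ of leaves and a sign $\kappa$. For
$\eps\in\{\pm1\}^t$, let $X(\eps)$ be the number of forks that cut the line
$x=h(\eps)$. Then $X(\eps)\le nt$ for every $\eps$, and the average of
$X(\eps)$ is at most $n\theta$.
\end{lemma}

\begin{proof}
For a slot $s$, the point $(h(\eps),\val(s))$ lies on none of the lines, so it
has a walk. This walk has at most one node whose candidate visits the place
$(s,\eps_{<j})$. Let $Y_j(s,\eps)=1$ if this node exists and is a fork, and
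let $Y_j(s,\eps)=0$ otherwise.

Suppose that a fork $w$ of generation $j$ cuts the line $x=h(\eps)$, and let
$s$ be the slot for which its candidate visits $(s,\eps_{<j})$. The point of
$\ell_w$ with abscissa $h(\eps)$ lies in $C(w)$. By the remark above, no line
of an ancestor of $w$ meets the vertical segment from this point to
$(h(\eps),\val(s))$. Hence $w$ lies on the walk of $(h(\eps),\val(s))$, and it
is the node counted by $Y_j(s,\eps)$. Therefore
\begin{equation}\label{eq:XY}
X(\eps)\ \le\ \sum_{s}\sum_{j=1}^tY_j(s,\eps)\ \le\ nt .
\end{equation}

Now fix $s$, let $\eps$ be uniformly random, and follow the walk of
$(h(\eps),\val(s))$. By Lemma~\ref{lem:offset}, the side of this point with
respect to a line of generation $i$ depends only on $\eps_{<i}$, unless the
candidate visits $(s,\eps_{<i})$. In that case the point is below the line if
$\eps_i=+1$ and above it if $\eps_i=-1$. It follows that $\eps_{<j}$
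determines
\begin{itemize}
\item the walk through the first $j-1$ generations,
\item the set of candidates chosen in generation $j$, and
\item the walk up to the node whose candidate visits $(s,\eps_{<j})$, if
there is such a node.
\end{itemize}
In particular, $\eps_{<j}$ determines $Y_j(s,\eps)$.

Let $b_j$ be the value of $b(s,\eps_{<j})$ in the run of the procedure
described by the walk. If $Y_j(s,\eps)=1$, then the walk leaves the fork
towards the child with sign $-\kappa\eps_j$, and so $\eps_jb_j=-\kappa$. If
$Y_j(s,\eps)=0$, then $b_j$ is zero, or the fixed sign of an improper
candidate, or the sign of the only child that leads to~$A$. In each of these
cases $b_j$ is determined by $\eps_{<j}$, so $\eps_jb_j$ has conditional mean
zero. Altogether,
\[
\mathbb E\big[\eps_jb_j\ \big|\ \eps_{<j}\big]=-\kappa\,Y_j(s,\eps).
\]
Since \eqref{eq:balance} holds in every run, we obtain
\[
\mathbb E\Big[\sum_{j=1}^tY_j(s,\eps)\Big]
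=-\kappa\,\mathbb E\Big[\sum_{j=1}^t\eps_jb_j\Big]\le\theta .
\]
Summing over the $n$ slots and using \eqref{eq:XY} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
Perturb the line of every proper candidate slightly, so that no two of these
lines are parallel and no three are concurrent. The line tree is now simple.
If the perturbation is small enough, then on every path it preserves the
vertical order of the lines at each abscissa $h(\eps)$. These orders
determine which forks cut the line $x=h(\eps)$, so Lemma~\ref{lem:forks}
remains valid.

Choose disjoint open strips around the lines $x=h(\eps)$, so narrow that (i)
holds. Within a strip, the line of a node crosses no line of an ancestor.
Hence a fork cuts the strip if and only if it cuts the line $x=h(\eps)$ in
it. Now (ii) and (iii) follow from Lemma~\ref{lem:forks}.

For (iv), consider a node reached just before generation~$j$. All nodes of
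generation $j$ in its subtree use lines from one common set of at most $n$
lines, and these lines divide the plane into at most $n^2$ regions. So each
generation multiplies the number of nonempty cells by at most $n^2$. At most
$n^{2t}$ leaves have a nonempty cell, and (iv) follows from~\eqref{eq:count}.
\end{proof}

\section{Stacking the gadgets}\label{sec:stack}

\begin{proposition}\label{prop:stack}
Let $t$ and $n$ be as in Proposition~\ref{prop:gadget}, and let $D$ be a
positive multiple of $D_0=2^t\,t\,n^{2t+1}$. There is a simple line tree of
depth at most $D$ with at least $2^{D/16}$ leaves in which every feasible set
has size at most $14D^2/\sqrt t$.
\end{proposition}

\begin{proof}
Put $T=D/(nt)$, which is a multiple of $2^tn^{2t}$. We call the tree from
Proposition~\ref{prop:gadget} the \emph{gadget}. Our tree has $T$
\emph{stages}. Stage~1 is one copy of the gadget, and every leaf of a copy in
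stage $i<T$ is the root of a copy in stage $i+1$. The depth and the number of
leaves are as claimed.

\medskip\noindent\emph{Placing the lines.}
Choose numbers $a_1<\dots<a_T$ such that each strip contains exactly $T/2^t$
of the vertical lines $x=a_i$. Let $V_i$ be the strip containing $x=a_i$. Let
$L_i$ be the line $y=2a_ix-a_i^2$, which is a tangent of the parabola
$y=x^2$. For small $\eta_i>0$, consider the affine map
\[
\Phi_i(x,y)=\Big(2x-a_i,\ \frac{y-2a_ix+a_i^2}{\eta_i}\Big).
\]
It maps non-vertical lines to non-vertical lines and preserves the relations
``above'' and ``below''. In all copies of stage $i$, we use the preimages
under $\Phi_i$ of the lines of the gadget. Let $\mathcal L_i$ consist of
these finitely many lines together with~$L_i$. As $\eta_i\to0$, they all
converge to~$L_i$.

For $i<j$, the lines $L_i$ and $L_j$ cross at
$p_{ij}=\big(\frac{a_i+a_j}2,\,a_ia_j\big)$, and these points are distinct.
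The abscissa of $\Phi_i(p_{ij})$ is $a_j$, and that of $\Phi_j(p_{ij})$
is~$a_i$. For $l<i$, the point $p_{ij}$ lies above $L_l$, at vertical distance
$(a_i-a_l)(a_j-a_l)>0$. Note that the first coordinate of $\Phi_i$ does not
depend on~$\eta_i$. So we can fix small pairwise disjoint discs $B_{ij}$
around the points $p_{ij}$ such that, whenever $\eta_1,\dots,\eta_T$ are all
small enough, the following hold for all $i<j$:
\begin{enumerate}[(a)]
\item every line of $\mathcal L_j$ has a larger slope than every line of
$\mathcal L_i$ and crosses it in $B_{ij}$;
\item $\Phi_i(B_{ij})\subseteq V_j$ and $\Phi_j(B_{ij})\subseteq V_i$;
\item $B_{ij}$ lies above all lines of
$\mathcal L_1\cup\dots\cup\mathcal L_{i-1}$.
\end{enumerate}
By (a), (b) and Proposition~\ref{prop:gadget}(i), the crossing of two lines
of stage $i$ on a common path lies on no line of $\mathcal L_j$ with
$j\ne i$. Three lines from three different sets $\mathcal L_i$ are not
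concurrent, because the discs are disjoint. Hence the line tree is simple.
For the same reasons, $L_j$ crosses the lines in the first $j-1$ stages of
any path at distinct points. By choosing $\eta_1,\eta_2,\dots$ one after the
other, each small enough, we can therefore also ensure that
\begin{enumerate}[(a)]\setcounter{enumi}{3}
\item every line of $\mathcal L_j$ crosses the lines in the first $j-1$
stages of any path in the same order as $L_j$ does.
\end{enumerate}

Now fix a nonempty set $A$ of leaves and a sign~$\kappa$. In each copy that
the paths to $A$ pass through, they determine a nonempty set of leaves of the
gadget, whose forks are the forks of $A$ in that copy. If the copy belongs to
stage $i$, then $\Phi_i$ maps the cell of each of its nodes into the
corresponding cell of the gadget. This allows us to apply
Proposition~\ref{prop:gadget} to each copy.

\medskip\noindent\emph{Counting the cells along $L_j$.}
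Let $I_j$ be the number of copies in stage $j$ whose root has a cell that
meets~$L_j$. By \eqref{eq:count}, applied to the first $j-1$ stages, $I_j-1$
is the number of forks in these stages that cut~$L_j$.

Let $w$ be such a fork, in stage $i<j$. By (a) and (c), the cell $C(w)$
contains a point above all lines of the stages before~$i$. So the way from the
root to $w$ takes the child with sign $\kappa$ at every fork of these stages.
This determines the copy containing $w$. In other words, there is a single
copy in stage $i$, \emph{the same for all $j>i$}, that contains all forks of
stage $i$ cutting~$L_j$. By (b), such a fork cuts the strip $V_j$ in the
gadget. Each strip occurs $T/2^t$ times among $V_1,\dots,V_T$, so
Proposition~\ref{prop:gadget}(iii) shows that stage $i$ contributes at most
$3Tn\sqrt t$ to $\sum_j(I_j-1)$. Hence
\begin{equation}\label{eq:intervals}
\sum_{j=1}^TI_j\ \le\ T+3T^2n\sqrt t .
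\end{equation}

\medskip\noindent\emph{Counting the forks that cut the plane.}
Consider a copy in stage $j$, and let $C$ be the cell of its root. By (a) and
(d), a line of stage $j$ meets $C$ if and only if $L_j$ does, and it enters
and leaves $C$ through the same earlier lines as~$L_j$. So only the $I_j$
copies counted above can contain forks that cut the plane. Their sets
$C\cap L_j$ are pairwise disjoint open intervals of~$L_j$. By (a) and (b),
the map $\Phi_j$ sends every endpoint of such an interval into a strip. Call
the copy \emph{short} if its interval is bounded and both endpoints are sent
into the same strip, and \emph{long} otherwise.

Suppose that the copy is short, with strip~$V$. By (a) and (b), we have
$\Phi_j(C\cap\ell)\subseteq V$ for every line $\ell$ of stage~$j$. So every
fork of the copy that cuts the plane cuts $V$ in the gadget. By
Proposition~\ref{prop:gadget}(ii), there are at most $nt$ such forks.

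The line $\Phi_j(L_j)$ is the $x$-axis, and removing the strips from it leaves
$2^t+1$ components. The image of the interval of a long copy contains one of
these components. So stage $j$ has at most $2^t+1$ long copies. By
Proposition~\ref{prop:gadget}(iv), together they contain at most
$(2^t+1)n^{2t}\le2T$ forks that cut the plane.

By \eqref{eq:count} and \eqref{eq:intervals}, the number of leaves of $A$ with
a nonempty cell is at most
\[
1+nt\,\big(T+3T^2n\sqrt t\,\big)+2T^2\ \le\ 7\,T^2n^2t^{3/2}
=\frac{7D^2}{\sqrt t}.
\]
If $A$ is feasible, then the cone of each of its leaves is open and nonempty,
so it contains a vector with nonzero last coordinate. Thus each leaf of $A$
has a nonempty cell for at least one of the two signs~$\kappa$, and
$|A|\le14D^2/\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $d\ge3$, let $k$ be large, and put $t=\lfloor\frac13\log\log k\rfloor$.
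Then
\[
\log D_0=O(t^24^t)=O\big((\log\log k)^2(\log k)^{2/3}\big)=o(\log k).
\]
Hence there is a multiple $D$ of $D_0$ with
\[
\tfrac18\big(k\sqrt t\,\big)^{1/(d-1)}\ \le\ D\ \le\
\tfrac14\big(k\sqrt t\,\big)^{1/(d-1)} .
\]
Take the tree from Proposition~\ref{prop:stack} and apply
Lemma~\ref{lem:lift} $d-3$ times. Each application multiplies the bound on
feasible sets by at most~$2D$. We obtain a generic vector tree in $\RR^d$
with at least $2^{D/16}$ leaves, whose feasible sets have size at most
\[
(2D)^{d-3}\cdot\frac{14D^2}{\sqrt t}\ <\ \frac{4\,(2D)^{d-1}}{\sqrt t}
\ \le\ \frac{4k}{2^{d-1}}\ \le\ k .
\]
Since $t\ge\frac14\log\log k$ for large $k$, Lemma~\ref{lem:points} gives
\[
\log g^{(d)}(k)\ \ge\ \frac D{16}\ \ge\
\frac1{128}\big(k\sqrt t\,\big)^{1/(d-1)}\ \ge\
\frac1{200}\left(k\sqrt{\log\log k}\right)^{1/(d-1)} .\qedhere
\]
\end{proof}

\section{Discussion}

We have shown that $\log g^{(d)}(k)$ grows faster than $k^{1/(d-1)}$ in every
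fixed dimension $d\ge3$, in contrast to the planar case. The additional
factor grows slowly. Our result does not contradict the weaker form of
F\"uredi's conjecture, $\log g^{(3)}(k)=k^{1/2+o(1)}$, and it gives nothing
for values of $k$ within reach of computation. We have not optimized the
constants or the power of $\log\log k$.

The double logarithm comes from the size of the gadget. A straight line has to
pass through up to $2^{t-1}$ free places at once, and to find enough such
lines we used a number of slots that is doubly exponential in~$t$. A gadget
with the same properties and much smaller $n$ would directly improve
Theorem~\ref{thm:main}.

Finally, every point set in $\RR^d$ induces an acyclic chirotope of rank
$d+1$, so our lower bound also holds in the model used by Scheucher
\cite{Scheucher}. Unlike straight lines, pseudolines can bend around blocked
places. It would be interesting to know whether this freedom makes the
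Erd\H{o}s--Szekeres numbers of chirotopes grow faster than those of point
sets.

\end{document}
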